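# TopRank+ Revisited: A Short Proof of the Iterated-Logarithm Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

TopRank is an algorithm that learns a ranking from user clicks. De la Peña and Zou (2020) gave it an iterated-logarithm criterion and bounded the resulting regret. Their argument combines the six lemmas of Lattimore et al. (2018) with the Robbins–Siegmund expansion of an implicit mixture boundary. We prove their main theorem from three short lemmas, with no outside result beyond the maximal inequality for nonnegative supermartingales. The cost of comparing two items is bounded directly in expectation, without concentration. Concentration is needed only to exclude wrong decisions, and there a union bound over straight lines suffices. The proof also lowers the factor 6 in the theorem to 3 and gives closed forms for the two constants that were left open.

## 1. Introduction

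In online learning to rank, a learner repeatedly displays a list of items and improves it from the clicks it receives. Zoghi et al. [1] treated a class of click models containing the cascade and position-based models. Lattimore et al. [2] enlarged this class and introduced TopRank, which separates two items once the difference of their click counts crosses a boundary.

De la Peña and Zou [3] lowered this boundary to iterated-logarithm size. Their main result, Theorem 1′ of [3], gives a gap-dependent and a gap-free regret bound. Its proof has two layers. The analysis of [2] centers each click difference at its conditional mean given that it is nonzero, and controls the centered sums from both sides. On the resulting good event it bounds the number of comparisons, and then their cost. The method of mixtures [4] supplies the required boundary in implicit form, and an asymptotic expansion of Robbins and Siegmund [5] determines its size.

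We shorten both layers. The stopping rule bounds a click difference from above on every sample path, and the click model bounds its mean from below. Comparing the two in expectation, as in Wald's treatment of sequential tests [6], removes the centering, the two-sided estimate and the bound on the number of comparisons. Both regret bounds then come from one linear inequality. For the boundary, a union bound that sums to a multiple of $\sum k^{-2}$ replaces the mixture, the implicit function and the expansion.

Lemmas 1 and 2 below are condensed from arguments in [2]. Union bounds of the kind in Section 3 go back to Darling and Robbins [7] and are developed by Howard et al. [8]. A fixed geometric grid loses the leading constant 2 that the theorem requires; Koolen's short proof [9], for example, gives 2.07. We keep the constant by using Garivier's mesh [10, Theorem 2] separately on each integer level of $\log\log N$.

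## 2. TopRank

### 2.1. Algorithm

There are $L$ items, with attractiveness $\alpha(1)>\dots>\alpha(L)\ge0$. In round $t$ the learner chooses a permutation $A_t$, displays the items $A_t(1),\dots,A_t(K)$, where $K\le L$, and observes clicks $C_{t1},\dots,C_{tL}\in\{0,1\}$. Given the past and $A_t$, the item in position $k$ is clicked with probability $v(A_t,k)$. Clicks within a round may be dependent. We write $E_{t-1}$ for expectation given the first $t-1$ rounds.

Let $a^*$ be the identity permutation. In this labeling, the assumptions of [2, 3] give the following.

**Assumption 1.** $v(a,k)=0$ *whenever* $k>K$.

**Assumption 2.** *The permutation $a^*$ maximizes* $\sum_{k\le K}v(a,k)$.

**Assumption 3.** *If $i<j$, $a(k)=i$, and $a'$ is obtained from $a$ by exchanging items $i$ and $j$, then* $\alpha(j)v(a,k)\ge\alpha(i)v(a',k)$.

**Assumption 4.** *If $a(k)=k$, then* $v(a,k)\ge v(a^*,k)$.

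The cumulative regret is

$$R_n=\sum_{t=1}^nE\rho_t,\qquad \rho_t=\sum_{k=1}^Kv(a^*,k)-\sum_{j=1}^LE_{t-1}C_{tj}.$$

The algorithm takes a positive nondecreasing function $\ell$ on $\{1,2,\dots\}$. It keeps a directed graph in which an edge $(j,i)$, from $j$ to $i$, records the decision that $j$ is less attractive than $i$.

---

**TopRank with boundary function $\ell$**

Start with $G_1=\emptyset$. In round $t$:

1. Split the items into blocks $P_{t1},P_{t2},\dots$. Each block consists of those remaining items that have no edge of $G_t$ to a remaining item.
2. Choose $A_t$ uniformly among the permutations that list the blocks in this order, and observe the clicks.
3. Let $U_{tij}=C_{ti}-C_{tj}$ if $i$ and $j$ share a block, and $U_{tij}=0$ otherwise. Let $S_{tij}=\sum_{s\le t}U_{sij}$ and $N_{tij}=\sum_{s\le t}|U_{sij}|$.
4. Form $G_{t+1}$ by adding to $G_t$ every edge $(j,i)$ for which

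$$N_{tij}>0\quad\text{and}\quad S_{tij}\ge\sqrt{2N_{tij}\,\ell(N_{tij})}.\tag{1}$$

---

Step 1 is always possible, because no cycle ever forms. Indeed, if $G_t$ is acyclic, each of its edges leads to a strictly earlier block. Since the threshold increases with $N_{tij}$, criterion (1) can hold for the first time only when $U_{tij}=1$. So each new edge leads from an unclicked item to a clicked item of the same block, and $G_{t+1}$ is acyclic too. (We recall this fact as an exercise in [11, Chapter 32].)

### 2.2. Regret Analysis

For $\delta\in(0,1)$ put

$$y=3+\log\frac1\delta,\qquad C_1(\delta)=y+\frac12\log y .$$

Let $z(m)=\log\log m$ for $m\ge16$ and $z(m)=1$ for $1\le m\le15$, and put

$$\ell_\delta(m)=z(m)+\frac52\log z(m)+C_1(\delta).$$

For $i<j$ let $\Delta_{ij}=\alpha(i)-\alpha(j)$ and $\gamma_{ij}=\Delta_{ij}/(\alpha(i)+\alpha(j))\in(0,1]$. Let $Q$ be the set of pairs $(i,j)$ with $i<j$ and $i\le K$, so that $|Q|\le KL$.

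**Theorem 1.** *Under Assumptions 1–4, let $\ell$ be nondecreasing with $\ell\ge\ell_\delta$. Then for every $n\ge1$,*

$$R_n\le\delta nKL^2+\sum_{(i,j)\in Q}\left(2+\frac{2\ell(n)}{\gamma_{ij}}\right)\tag{2}$$

*and*

$$R_n\le\delta nKL^2+KL+\sqrt{4K^3Ln\,\ell(n)}.\tag{3}$$

The main theorem of [3] follows by taking $\ell=\ell_\delta$; see Section 4.1. The proof uses three lemmas. Call an edge $(i,j)$ *wrong* if $i<j$.

**Lemma 1.** *In every round, whether or not $G_t$ has wrong edges,*

(a) $E_{t-1}U_{tij}\ge\gamma_{ij}E_{t-1}|U_{tij}|\ge0$ *for all* $i<j$;

(b) $\sum_{(i,j)\in Q}E_{t-1}|U_{tij}|\le2K^2$.

*Proof.* Pairs in different blocks have $U_{tij}=0$, so let $i<j$ share a block. Exchanging them preserves the conditional law of $A_t$.

(a) Put $p_i=E_{t-1}C_{ti}$. Averaging Assumption 3 over $A_t$ gives $\alpha(j)p_i\ge\alpha(i)p_j$, which rearranges to $p_i-p_j\ge\gamma_{ij}(p_i+p_j)$. Now use $|U_{tij}|\le C_{ti}+C_{tj}$.

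(b) Let $q_j$ be the conditional probability that $j$ is displayed. Then $q_i=q_j$, so $E_{t-1}|U_{tij}|\le 2q_j$ by Assumption 1. Finally, $\sum_jq_j=K$, and $i$ takes at most $K$ values. ∎

**Lemma 2.** *If $G_t$ has no wrong edge, then* $\rho_t\le\sum_{(i,j)\in Q}E_{t-1}U_{tij}$.

*Proof.* Let a block $P$ occupy the set of positions $I$. Its contribution to $\rho_t$ is

$$\sum_{k\in I}v(a^*,k)-\sum_{j\in P}E_{t-1}C_{tj}.$$

This is zero if $\min I>K$, so suppose $\min I\le K$. Let $i$ be the smallest item outside the earlier blocks. Those blocks hold $\min I-1$ items, so $i\le\min I$. Every edge from $i$ leads to a smaller item, and hence to one of those blocks. Therefore $i\in P$ and $i=\min P$.

Suppose $A_t$ puts $i$ in position $k\in I$, so that $k\ge i$. Let $a'$ be $A_t$ with items $i$ and $k$ exchanged, or $A_t$ itself if $k=i$. Assumptions 3 and 4 give $v(A_t,k)\ge v(a',k)\ge v(a^*,k)$. The position of $i$ is uniform on $I$, so

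$$|P|\,E_{t-1}C_{ti}\ge\sum_{k\in I}v(a^*,k).$$

Thus $P$ contributes at most $\sum_{j\in P\setminus\{i\}}E_{t-1}U_{tij}$. These pairs lie in $Q$, and different blocks give different pairs. The remaining terms of the sum over $Q$ are nonnegative by Lemma 1(a). ∎

**Lemma 3.** *Let $X_t\in\{-1,0,1\}$ be adapted to a filtration, with $E_{t-1}X_t\le0$. Put $S_t=\sum_{s\le t}X_s$ and $N_t=\sum_{s\le t}|X_s|$. Then*

$$\Pr\left(\exists t:\ N_t>0\ \text{ and }\ S_t\ge\sqrt{2N_t\,\ell_\delta(N_t)}\right)\le\delta .$$

This lemma does not involve the algorithm, and is proved in Section 3.

*Proof of Theorem 1.* For $i<j$, Lemma 1(a) lets us apply Lemma 3 to $X_t=U_{tji}=-U_{tij}$. So the wrong edge $(i,j)$ is ever added with probability at most $\delta$. The event $F$ that some wrong edge is ever added therefore has $\Pr(F)\le\delta L^2$. Since $\rho_t\le K$ always, Lemmas 2 and 1(a) give

$$\rho_t\le K\mathbf 1_F+\sum_{(i,j)\in Q}E_{t-1}U_{tij}$$

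both on and off $F$. Taking expectations and summing over $t$,

$$R_n\le\delta nKL^2+\sum_{(i,j)\in Q}ES_{nij}.\tag{4}$$

Fix $(i,j)\in Q$. The two items share a block in round 1; let $t\le n$ be the last round in which they do. Then $(j,i)\notin G_t$, so either $N_{t-1,ij}=0$ or $S_{t-1,ij}$ is below the threshold in (1). Also $S_{nij}\le S_{t-1,ij}+1$. Hence, on every sample path and for every $\eta>0$,

$$S_{nij}\le1+\sqrt{2\ell(n)N_{nij}}\le1+\frac{\ell(n)}\eta+\frac\eta2N_{nij}.\tag{5}$$

First take $\eta=\gamma_{ij}$. Lemma 1(a) gives $\gamma_{ij}EN_{nij}\le ES_{nij}$, so

$$ES_{nij}\le1+\frac{\ell(n)}{\gamma_{ij}}+\frac12ES_{nij}.$$

Rearranging and substituting in (4) proves (2).

Next take $\eta=\sqrt{L\ell(n)/(Kn)}$ for all pairs. By (5) and Lemma 1(b),

$$\sum_{(i,j)\in Q}ES_{nij}\le KL+\frac{KL\,\ell(n)}\eta+\eta K^2n=KL+\sqrt{4K^3Ln\,\ell(n)}.$$

Substituting in (4) proves (3). ∎

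## 3. Union Bound over Lines

*Proof of Lemma 3.* For $\lambda>0$ and $u\in\{-1,0,1\}$,

$$e^{\lambda u}=(\cosh\lambda)^{|u|}(1+u\tanh\lambda)\le e^{\lambda^2|u|/2}(1+u\tanh\lambda).$$

So $\exp(\lambda S_t-\lambda^2N_t/2)$ is a supermartingale. By Ville's maximal inequality [12], a nonnegative supermartingale started at 1 ever reaches a level $c>0$ with probability at most $1/c$. Thus

$$\Pr\left(\exists t:\ \lambda S_t-\tfrac12\lambda^2N_t\ge x\right)\le e^{-x}.\tag{6}$$

Write $C=C_1(\delta)$. For integers $k\ge1$ and $r$, define

$$x_k=k+\frac52\log k+C,\qquad\lambda_{kr}=\sqrt{2x_k}\,e^{-r/\sqrt{x_k}},\qquad 1\le r\le\sqrt{x_k}\,e^{k+1}.$$

Suppose that $N\ge1$ and $S\ge\sqrt{2N\ell_\delta(N)}$. Choose

$$k=\lfloor z(N)\rfloor,\qquad r=1+\left\lfloor\tfrac12\sqrt{x_k}\log N\right\rfloor .$$

Then $S\ge\sqrt{2Nx_k}$, and $r$ is in the permitted range because $\log N<e^{k+1}$. The number $\theta=\sqrt N\,e^{-r/\sqrt{x_k}}$ lies in $[e^{-1/\sqrt{x_k}},1]$, so $(1-\theta)^2\le1/x_k$. Therefore

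$$\lambda_{kr}S-\tfrac12\lambda_{kr}^2N\ge2x_k\theta-x_k\theta^2=x_k-x_k(1-\theta)^2\ge x_k-1 .$$

By (6) and a union bound over $(k,r)$, the probability in the lemma is at most

$$\sum_{k\ge1}\sqrt{x_k}\,e^{k+1}e^{1-x_k}=e^{2-C}\sum_{k\ge1}\frac{\sqrt{x_k}}{k^{5/2}}\le e^{2-C}\sqrt{1+C}\,\sum_{k\ge1}\frac1{k^2}.$$

The last step uses $x_k\le(1+C)k$, which holds because $\log k\le k-1$ and $C\ge5/2$. Finally, $e^{-C}=\delta e^{-3}/\sqrt y$ and $1+C\le2y$. So the bound is at most $\frac{\sqrt2\,\pi^2}{6e}\,\delta<\delta$. ∎

## 4. Refinements

The proof of Theorem 1 is now complete. This section specializes it to the two criteria of [3] and compares the constants.

### 4.1. Triple-logarithm version

Take $\ell=\ell_\delta$. Since $\ell(n)/\gamma_{ij}\ge1$, each summand in (2) is at most $1+3\ell(n)/\gamma_{ij}$. This gives the main theorem of [3], with 3 in place of 6.

**Theorem 1′.** *Under Assumptions 1–4, TopRank with $\ell=\ell_\delta$ satisfies*

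$$R_n\le\delta nKL^2+\sum_{j=1}^L\sum_{i=1}^{\min\{K,j-1\}}\left(1+\frac{3(\alpha(i)+\alpha(j))\left(\log\log n+\frac52\log\log\log n+C_1(\delta)\right)}{\Delta_{ij}}\right),$$

$$R_n\le\delta nKL^2+KL+\sqrt{4K^3Ln\left(\log\log n+\tfrac52\log\log\log n+C_1(\delta)\right)}.$$

*For $n\le15$, read $\log\log n$ as 1.*

### 4.2. Double-logarithm version

Put $C_2(\delta)=2C_1(\delta)$. The inequality $\log z\le z-1$ gives $\ell_\delta(m)\le(1+C_2(\delta)/2)\,z(m)$, so Theorem 1 applies with the right side as $\ell$.

**Theorem 1″.** *Under Assumptions 1–4, and with the same convention for $n\le15$, TopRank with threshold $\sqrt{(2+C_2(\delta))N_{tij}\,z(N_{tij})}$ satisfies*

$$R_n\le\delta nKL^2+\sum_{(i,j)\in Q}\left(2+\frac{(2+C_2(\delta))\log\log n}{\gamma_{ij}}\right),$$

$$R_n\le\delta nKL^2+KL+\sqrt{2(2+C_2(\delta))K^3Ln\log\log n}.$$

The second bound is as stated in Theorem 1″ of [3]. The first is printed there with summand $1+(1+2\sqrt B)\log\log n/\gamma_{ij}$, where $B=2+C_2(\delta)$, and that form is false.

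To see this, take $K=1$, $L=2$, $\alpha=(1,\frac12)$, $v(a,1)=\alpha(a(1))$ and $n=\lfloor B/11\rfloor$. We have $S_{tij}\le N_{tij}\le n$, and $z(m)\ge\log\log m>1/11$ for $m\ge3$. So no edge is added in $n$ rounds, whether the threshold uses $z$ or $\log\log$, and $R_n=n/4$. The printed bound is $4\delta n+O(\sqrt n\log\log n)$, which is smaller when $\delta\le1/32$ and $B$ is large. As $\delta\to0$, $B$ tends to infinity both for our constant and, by Section 4.3, for any constant allowed in [3].

### 4.3. Comparison of constants

In [3] the boundary function is

$$\ell(m)=\log\log m+\tfrac52\log\log\log m+c_1\qquad\text{or}\qquad\ell(m)=(1+c_2/2)\log\log m,$$

for $m\ge3$. The constants are specified only through inequalities (17) and (18) there. These require $\sqrt{2m\ell(m)}\ge\beta_m$, where

$$\int e^{\lambda\beta_m-\lambda^2m/2}\,d\mu(\lambda)=\frac1{2\delta}$$

for a certain probability measure $\mu$ on $(0,e^{-e})$. We check that Theorem 1 covers every such choice.

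We may assume $L\ge2$ and $\delta\le1/4$, since otherwise $R_n\le\delta nKL^2$ trivially. Put $u=\log\frac1{2\delta}\ge\log2$. The defining equation forces $\beta_m\ge e^eu$. At $m=3$ this gives

$$\ell(3)\ge\frac{e^{2e}u^2}6\ge38u^2\ge2y\ge1+C_1(\delta).$$

Since $c_1\ge\ell(3)$ in the first case and $1+c_2/2\ge\ell(3)$ in the second, we get $c_1\ge C_1(\delta)$ and $c_2\ge C_2(\delta)$ respectively. So $\ell(m)\ge\ell_\delta(m)$ for $m\ge16$.

Set $\ell(1)=\ell(2)=\ell(3)$, which just means that no edge is added while the threshold of [3] is undefined. For $m\le15$ we then have $\ell(m)\ge\ell(3)\ge1+C_1(\delta)=\ell_\delta(m)$. Hence Theorem 1 applies.

In particular, the constants allowed in [3] grow at least like $\log^2(1/\delta)$, whereas ours grow like $\log(1/\delta)$.

## 5. Conclusion

The regret bounds for TopRank+ follow from the exchange symmetry within a block, the pathwise inequality (5), and a one-sided union bound over lines. The argument holds at every horizon and involves no asymptotics. It also supplies the closed forms requested at the end of [3]:

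$$C_1(\delta)=3+\log\frac1\delta+\frac12\log\left(3+\log\frac1\delta\right),\qquad C_2(\delta)=2C_1(\delta).$$
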